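# Probability of a single equilibrium in large non-reciprocal complex systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beyond its trivialization transition, the Fyodorov–Khoruzhenko model of $N$ randomly coupled degrees of freedom has exponentially many equilibria on average. We ask how likely it is that a sample has only one. We take uniform relaxation rates and the same covariance shape for the gradient and divergence-free forces. For reciprocity $0<\tau<1$ and any disorder $\gamma>1$, we prove that this probability lies between two decaying exponentials in $N$. For $\tau=0$ it decays faster than any exponential. For $0<\tau<1$ and $\gamma$ in an interval $(1,\gamma_*(\tau))$ we find the rate exactly: it does not depend on the covariance, and it equals the negative-valued annealed complexity of stable equilibria. In that interval, conditioning on the presence of a stable equilibrium shrinks the whole set of equilibria to a point. At large $\gamma$ universality fails. The decay rate is then $O(\ln\gamma)$ for suitably chosen covariances, and at least $e^{\sqrt\gamma/6}$ for the exponential one.

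Large systems with random interactions lose their stability when the interactions become strong [1]. In the nonlinear model of Fyodorov and Khoruzhenko [2], the single equilibrium then gives way to exponentially many. Lacroix-A-Chez-Toine, Le Doussal and Ros [4] recently argued, using replicas, that the mean count is dominated by rare samples. They traced this to one collective variable, the divergence of the force shared by the equilibria of a sample. Where it is unusually large, equilibria are unusually many.

This raises the opposite question. Can a fluctuation of the same variable remove all the equilibria but one, and at what cost?

In this work we show that it can, and that close to the transition it is the cheapest way to do so. The cost is set by a quantity that was introduced for another purpose, the annealed complexity of stable equilibria. Our results are rigorous and make no use of replicas.

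## Fixed points and trivial samples

We consider $\dot x=f(x)=-\mu x+F(x)$ in $\mathbb R^N$. Let $\mathcal N$ be the number of zeros of $f$. Let $\mathcal N_0$ count the stable ones, at which no eigenvalue of $\nabla f$ has positive real part. We study the two rates

$$
r_-=\liminf_{N\to\infty}\frac1N\ln\mathbb P(\mathcal N=\mathcal N_0=1),\qquad
r_+=\lim_{a\downarrow0}\limsup_{N\to\infty}\frac1N\ln\mathbb P(\mathcal N\le e^{aN}).
$$

Clearly $r_-\le r_+$. When they agree, their common value is also the rate of $\mathbb P(\mathcal N=1)$, and of $\mathbb P(\mathcal N\le n_N)$ for every subexponential sequence $n_N\ge1$.

## Model assumptions and previous results

The force is $F_i=-\partial_iV+N^{-1/2}\sum_j\partial_jA_{ij}$, with $A$ antisymmetric. The fields $V$ and $A_{ij}$, $i<j$, are independent, centred and Gaussian. Their covariances are $\tau\Gamma(|x-y|^2)$ and $(1-\tau)\Gamma(|x-y|^2)$ respectively. Here $\Gamma(q)=\int e^{-sq}d\sigma(s)$, where $\sigma$ is a nonzero finite measure on $(0,\infty)$ with finite fourth moment. We keep $\Gamma$, the reciprocity $0\le\tau<1$ and the disorder $\gamma=4N\Gamma''(0)/\mu^2$ fixed, and write $m=\gamma^{-1/2}$.

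For $\gamma>1$, the growth rates of $\mathbb E\mathcal N$ and, for $\tau>0$, of $\mathbb E\mathcal N_0$ were found in [2,3] to be

$$
\Sigma_{\rm tot}=\frac{m^2-1}{2}-\ln m,\qquad
\Sigma_0(\gamma)=\Sigma_{\rm tot}-\frac{1+\tau}{2\tau}(1-m)^2 .
$$

Since $\partial_m\Sigma_0=(1-m)(1/\tau-1/m)$, the function $\Sigma_0$ is negative and decreasing on $1<\gamma\le\tau^{-2}$, and increases afterwards. Where $\Sigma_0<0$, Markov's inequality bounds the probability that a stable equilibrium exists [3]. Reference [4] predicts the typical counts and their variance. Concentration of the counts has been proved for homogeneous models on the sphere [5,6].

None of these results bounds $\mathbb P(\mathcal N=1)$ on the exponential scale. Topology forces a unique equilibrium to have even index, but not to be stable. The mean number of unstable equilibria is exponentially large, so a first moment does not exclude them.

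## The probability of a single fixed point

Close to the transition we obtain the rate exactly.

**Theorem 1.** *Let $0<\tau<1$. There is $\gamma_*(\tau)>1$, independent of $\Gamma$, such that for $1<\gamma<\gamma_*(\tau)$*

$$
r_-=r_+=\lim_{N\to\infty}\frac1N\ln\mathbb P(\mathcal N_0\ge1)=\Sigma_0(\gamma).
$$

*Conditionally on $\mathcal N_0\ge1$, the diameter of the set of all equilibria tends to zero in probability. For $\tau<1/2$ one may take $\gamma_*=(8+8\tau)^2/(7+10\tau)^2$.*

The speed of the decay is the same throughout the complex phase.

**Theorem 2.** *For $0<\tau<1$, $\gamma>1$ and every $\Gamma$,*

$$
-\infty<r_-\le r_+\le\Sigma_0\big(\min(\gamma,\tau^{-2})\big)<0 .
$$

In particular, there are exponentially many equilibria outside an event of exponentially small probability. The next result shows how far the universal value extends.

**Theorem 3.** *Let $0<\tau<1$ and $\gamma_1=4/(1+\tau)^2$.*

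*(a) For $1<\gamma\le\gamma_1$, $\ \sup_\Gamma r_-=\sup_\Gamma r_+=\Sigma_0(\gamma)$.*

*(b) For $\gamma>\gamma_1$, $\ \sup_\Gamma r_-\ge\Sigma_0(\gamma_1)-\frac{(1-\tau)^2}{8\tau}\ln(\gamma/\gamma_1)$.*

*(c) For $\Gamma(q)=e^{-q}$ and $\gamma$ large enough, $r_+\le-e^{\sqrt\gamma/6}$.*

### Divergence-free field $\tau=0$

Without a gradient part the divergence cannot fluctuate, and the speed changes.

**Theorem 4.** *For $\tau=0$, $\gamma>1$ and every $\Gamma$, there is $a>0$ such that $\mathbb P(\mathcal N\le e^{aN})\le e^{-N^{1.01}}$ for large $N$.*

## Discussion

Three conclusions follow.

(i) Near the transition, the negative complexity $\Sigma_0$ is the exact rate of a probability, and not only a bound on it.

(ii) In that regime a stable equilibrium does not coexist with a spread-out population of unstable ones. Once a sample has a stable equilibrium, being trivial costs nothing further on the exponential scale.

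(iii) Reference [4] found that annealed universality is lost in typical samples. It returns in the extreme lower tail near the transition, and is lost again at strong disorder.

We have not determined the rate for a fixed covariance beyond $\gamma_*$, nor the optimal $\gamma_*$. The gradient case $\tau=1$ is not covered. It would also be interesting to know whether the single equilibrium attracts all trajectories.

Several ideas in the proofs have antecedents. Equilibria at a given distance from a known one were counted in [7]. Large deviations of ground states were related to trivialization in [8], and isolated critical points were used to turn a first moment into a probability in [9,10]. The gain in concentration from nearly orthogonal replicas is due to Subag [11]. Covariances with many scales were studied in [12].

## Materials and Methods

### Stiffness of an equilibrium

Rescale time so that $f(x)=-mx+F(x)$. Put

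$$
v(q)=\frac{\Gamma''(q)}{\Gamma''(0)},\qquad b(q)=\frac1q\int_0^qv .
$$

The function $v$ is decreasing, log-convex and integrable. Hence, for $q>0$, we have $v<b<1$, $1-v\le2(1-b)$ and $b\le C/q$.

Let $\xi=N^{-1}\operatorname{div}F$. We call $u(x)=m-\xi(x)$ the *stiffness* at $x$. The Jacobian is essentially an elliptic random matrix shifted by $-u$, and the edge of stability is $u=1+\tau$.

Let $\phi$ be the logarithmic potential of the uniform law on the ellipse with semi-axes $1\pm\tau$. For real $u$ it satisfies $\phi(u)\le\frac{u^2}{2(1+\tau)}-\frac12$, with equality for $|u|\le1+\tau$ [5]. For $\tau>0$, Section S1 shows that for any fixed Borel set $\mathcal W$,

$$
\mathbb E\,\#\{x:f(x)=0,\ u(x)\in\mathcal W\}\le e^{N\sup_{\mathcal W}\Theta+o(N)},\tag{1}
$$

$$
\Theta(u)=\phi(u)-\ln m-\frac{(u-m)^2}{2\tau}\le\Sigma_{\rm tot}-\frac{(u-(1+\tau)m)^2}{2\tau(1+\tau)} .\tag{2}
$$

These hold for all $m>0$. Note that $\Theta(1+\tau)=\Sigma_0$.

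The lower bounds on probabilities come from planting an equilibrium with $u>1+\tau$ and showing that it is alone. They are proved in Section S2.

### Smoothed fields

For $t\ge0$, let $V_t$ and $A_t$ be jointly Gaussian extensions of $V=V_0$ and $A=A_0$, with $\Gamma(|x-y|^2)$ replaced by $\Gamma(|x-y|^2+(t+t')/2)$. This kernel is a mixture of products of positive definite kernels. Define $F_t,f_t,\xi_t,u_t$ from these fields as before. Then $f_t/\sqrt{v(t)}$ is again an instance of the model, with covariance $\Gamma(\cdot+t)$ and with $m$ replaced by $m_t=m/\sqrt{v(t)}$.

We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cN^{1.02}}$ for large $N$. This property survives $N^{O(N)}$ intersections when $c$ is uniform. Our main tool is proved in Sections S3 and S4.

**Proposition 5.** *Fix $0\le\tau<1$, $m>0$, $t>0$ and $g_0<1$, and write $v=v(t)$, $b=b(t)$. There is $a>0$ such that the following holds w.o.p. If $f_t$ has a zero of stiffness $g(b+\tau v)$ with $|g|\le g_0$, then $f$ has more than $e^{aN}$ zeros of stiffness $g(b+\tau)+o(1)$.*

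By Brouwer's theorem and the bound (S3) below, $f_t$ has at least one zero w.o.p.

### Upper bounds on the probabilities

*Proof of Theorem 4.* Here $u_t\equiv m<1$. Choose $t$ with $b(t)>m$ and apply Proposition 5. ∎

*Proof of the upper bound in Theorem 2.* Fix $m<m'<\vartheta<1$, and choose $t_0$ with $m_{t_0}=m'$. Define the *reduced stiffness* of a zero of $f_s$ as $|u_s|/((1+\tau)\sqrt{v(s)})$. Suppose that $f_{t_0}$ has a zero of reduced stiffness at most $\vartheta$.

Divide $[0,t_0]$ into finitely many steps $[s,s+t]$, so short that $\hat v=v(s+t)/v(s)$ satisfies $\sqrt{\hat v}>\max(\tau,\vartheta)$. At each step apply Proposition 5 to $f_s/\sqrt{v(s)}$. Its parameters are $\hat v$ and some $\hat b\ge\hat v$, so $|g|\le\vartheta/\sqrt{\hat v}+o(1)$, as required. Up to $o(1)$, the step multiplies the reduced stiffness by

$$
\frac{\sqrt{\hat v}\,(\hat b+\tau)}{\hat b+\tau\hat v}
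=1-\frac{(1-\sqrt{\hat v})(\hat b-\tau\sqrt{\hat v})}{\hat b+\tau\hat v}\le1 .
$$

We can therefore descend to $s=0$, where we obtain $\mathcal N>e^{aN}$.

Thus, up to a superexponentially small probability, $\mathcal N\le e^{aN}$ forces $f_{t_0}$ to have a zero of reduced stiffness above $\vartheta$. By (1) and (2) applied to $f_{t_0}/\sqrt{v(t_0)}$,

$$
r_+\le\frac{m'^2-1}{2}-\ln m'-\frac{1+\tau}{2\tau}(\vartheta-m')^2 .
$$

Let $\vartheta\to1$, and then $m'\to\max(m,\tau)$. ∎

*Proof of Theorem 3(c).* Choose $t$ with $b(t)=5m$, and take $g_0=4/5$. By Proposition 5, having few equilibria forces a zero of $f_t$ with $|u_t|>4m$. If $m_t\ge1$, then (1) and (2) give

$$
r_+\le m_t^2/2-m_t^2/\tau\le-m_t^2/2 .
$$

For $\Gamma=e^{-q}$ we have $m_t^2=e^t/\gamma$ and $t\sim\sqrt\gamma/5$ as $\gamma\to\infty$. ∎

# Supplementary Information

Constants $c,C$ do not depend on $N$ and may change from line to line. We write $s_{\min}$ for the least singular value and $\|\cdot\|_{\rm CM}$ for the Cameron–Martin norm. For the standard Gaussian inequalities we refer to [18].

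## S1. Gaussian and random matrix estimates

### S1.1 Covariances

Put $K(q)=\frac12\int_q^\infty v$, $d=x-x'$ and $q=|d|^2$. Differentiating the covariances of $V$ and $A$ gives

$$
\begin{aligned}
N\,\mathbb E F(x)F(x')^T&=\Big[K-\tfrac{1-\tau}{N}(K+qv)\Big]I-\Big(\tau-\tfrac{1-\tau}N\Big)v\,dd^T,\\
N\,\mathbb E F(x)\xi(x')&=\tau\Big[v+\tfrac2N(v+qv')\Big]d .
\end{aligned}\tag{S1}
$$

More generally, let $\bar q=q+(t+t')/2$. For bounded $d,p,p',\theta,\theta'$,

$$
\begin{aligned}
&N\,\mathbb E\big[(p\cdot F_t(x)+\theta\xi_t(x))(p'\cdot F_{t'}(x')+\theta'\xi_{t'}(x'))\big]\\
&\qquad=K(\bar q)\,p\cdot p'+\tau v(\bar q)(\theta+p\cdot d)(\theta'-p'\cdot d)+O(1/N).
\end{aligned}\tag{S2}
$$

Every unit component of $F$, and each of its directional derivatives up to order three, has variance at most $C/N$. Consider any centred Gaussian field $Z$ with this property on a ball of radius $R$. Measuring derivatives in operator norm, Dudley's bound and Gaussian concentration give

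$$
\mathbb P\big(\|Z\|_{C^2}>C\sqrt{\ln(2+R)}+y\big)\le e^{-cNy^2}.\tag{S3}
$$

Also $\|h\|_{C^2}\le CN^{-1/2}\|h\|_{\rm CM}$ for every Cameron–Martin element $h$ of $Z$.

### S1.2 Jacobian term

Let $X$ be the real Gaussian matrix with $N\,\mathbb EX_{ij}X_{kl}=\delta_{ik}\delta_{jl}+\tau\delta_{il}\delta_{jk}$. We use three known facts.

- **(R1)** For real $u$, the empirical law of the singular values of $X-u$ converges in probability to a law with logarithmic mean $\phi(u)$. This is the Hermitized elliptic law [13]; see also [5, Section 7].
- **(R2)** For $\delta>0$ there is $c>0$ such that, with probability tending to one, $s_{\min}(X-z)\ge c$ for all $z$ at distance at least $\delta$ from the ellipse [14, Theorem 2.10].
- **(R3)** For $u<1+\tau$, the probability that all eigenvalues of $X$ have real part at most $u$ is at most $e^{-cN^2}$ ([15]; [16, Section 4]).

By (S1), $F(0)$, $\xi(0)$ and the traceless part $J$ of $\nabla F(0)$ are independent, and $\operatorname{Var}\xi(0)=\tau(1+2/N)/N$. The matrix $J$ is distributed as the traceless part of $X$ with its antisymmetric part multiplied by $\sqrt{1+2/N}$. This change of law has a density bounded in $L^2$, so (R1)–(R3) hold for $J$.

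Write $\det_\eta Y=\det(Y^TY+\eta^2)^{1/2}\ge|\det Y|$. For each $\epsilon>0$ there is $\eta>0$ such that, for large $N$ and all real $u$,

$$
\big(\mathbb E\det\nolimits_\eta(J-u)^2\big)^{1/2}\le e^{N(\phi(u)+\epsilon)} .\tag{S4}
$$

Indeed, $\ln\det_\eta$ is a $C/\eta$-Lipschitz function of standard Gaussians, so it may be replaced by its mean at a cost $O(\eta^{-2})$. The mean is equicontinuous in $u$ after division by $N$. On compact sets we bound it by (R1) and Dini's theorem. For large $|u|$ we use Jensen's bound $\frac N2\ln(u^2+C)$.

### S1.3 The field seen from an equilibrium

Let $G(z)=F(z)-F(0)-mz$. For every measurable functional $\mathcal F\ge0$,

$$
\mathbb E\sum_{f(x)=0}\mathcal F\big(f(x+\cdot)\big)=m^{-N}\,\mathbb E\big[|\det\nabla G(0)|\,\mathcal F(G)\big].\tag{S5}
$$

To see this, note that $f-h$ has the law of a translate of $f$. Hence $\mathbb E\sum_{f(x)=h}\mathcal F(f(x+\cdot)-h)$ does not depend on $h$. Integrate against a probability density in $h$, and use the area formula and stationarity.

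Since $\nabla G(0)=J-u(0)$, equations (S4) and (S5) give (1). By the Kac–Rice formula [17], the mean number of zeros with $|x|>\sqrt N$ equals $\mathbb E\mathcal N\cdot\mathbb P(|F(0)|>m\sqrt N)\le e^{-cN^2}$. So w.o.p. there are no such zeros, and the same is true for $f_t$.

## S2. Isolating a stable equilibrium

In this section $0<\tau<1$ and $m<1$.

### S2.1 Counting the other equilibria

With $v=v(q)$, $b=b(q)$ and $M=m+(u-m)v$, define

$$
S(q;u,u')=\frac12\ln\frac1b-\frac{(1-b)u'^2}{2(1+\tau)(b+\tau)}
-\frac{[(b+\tau)M-(b+\tau v)u']^2}{2\tau(1-v)(b+\tau)(b+bv+2\tau v)} .
$$

**Lemma 6.** *Fix $r>0$, $u\in\mathbb R$ and a compact interval $\mathcal W$. Suppose that $S(q;u,u')<0$ for all $q\ge r^2$ and $u'\in\mathcal W$. Condition on $u(0)=\tilde u$. Uniformly for $\tilde u$ near $u$, the probability that $G$ has a zero with $|z|\ge r$ and stiffness in $\mathcal W$ is at most $e^{-cN}$.*

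*Proof.* We bound the conditional mean number of such zeros by the Kac–Rice formula, writing $q=|z|^2$.

First let $q\ge q_1$, with $q_1$ large. By (S1) and $q|v'|\le2b$, the conditional mean of $G(z)$ has norm at least $m|z|/2$. The eigenvalues of its covariance lie in $[qb/3N,\,4qb/N]$. Its density at zero is therefore at most $(CN/qb)^{N/2}e^{-cN/b}$.

Given also $G(z)=0$, the mean of $F$ has Cameron–Martin norm at most $C\sqrt{N/b}$. So the conditional mean of $\|\nabla G(z)\|^N$ is at most $(C/\sqrt b)^N$. These $z$ contribute at most $\int_{q_1}^\infty(C/b)^Ne^{-cN/b}\,dq/q\le e^{-N}$.

Now let $r^2\le q\le q_1$, and neglect $O(1/N)$ corrections. By (S2), the components of $G(z)$ orthogonal to $z$ are independent and centred, with variance $qb/N$. They are independent of the pair $(z\cdot G(z)/q,\ u(z))$. This pair has mean $(-M,M)$, with $M$ evaluated at $\tilde u$, and covariance

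$$
\frac1N\begin{pmatrix}b+\tau(2v-v^2)&-\tau v(1-v)\\-\tau v(1-v)&\tau(1-v^2)\end{pmatrix},
$$

which is uniformly nondegenerate on this range of $q$.

Let $J'$ be the traceless part of the compression of $\nabla G(z)$ to $z^\perp$. By invariance under the rotations fixing $z$, it is independent of $(G(z),u(z),u(0))$, and it satisfies (S4). Interlacing of singular values gives

$$
|\det\nabla G(z)|\le C_\eta\, e^{C_\eta\|\nabla G(z)\|}\det\nolimits_\eta(J'-u(z)).
$$

The prefactor has bounded conditional moments, by (S3). Given $u(z)=u'$, the mean determinant is thus at most $e^{N\phi(u')+o(N)}$.

Multiply this by the Gaussian density and by the area of the sphere $|z|^2=q$, and use $\phi(u')\le\frac{u'^2}{2(1+\tau)}-\frac12$. The resulting exponent is $S(q;\tilde u,u')$. By continuity it is uniformly negative. ∎

**Lemma 7.** *Let $u>1+\tau$, and let $\mathcal W$ be a compact interval with $\sup_{\mathbb R\setminus\mathcal W}\Theta<\Theta(u)$. If $S(q;u,u')<0$ for all $q>0$ and $u'\in\mathcal W$, then $r_-\ge\Theta(u)$.*

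*Proof.* Condition on $u(0)=\tilde u$, with $|\tilde u-u|\le1/N$. By (R1), (R2) and (S3), the following hold with probability tending to one:

- the matrix $\nabla G(0)$ is stable, with $s_{\min}\ge c$ and $|\det|\ge e^{N\phi(u)-o(N)}$;
- $\|\nabla^2G\|\le C$ on the unit ball.

Then $G$ has no zero with $0<|z|<r$, for some fixed $r>0$. By Lemma 6 it has no other zero with stiffness in $\mathcal W$.

Use (S5) to count the stable equilibria that are the only equilibrium with stiffness in $\mathcal W$. This count is 0 or 1, and its mean is at least $e^{N\Theta(u)-o(N)}$. By (1), an equilibrium with stiffness outside $\mathcal W$ is exponentially less likely than this. ∎

### S2.2 Sign of the exponent

Maximizing over $u'$ gives

$$
2\max_{u'}S=\ln\frac1b-\frac{(1-b)M^2}{\mathcal D},\qquad
\mathcal D=b+2\tau v+\tau^2v^2-\tau v^2(1-b)\le4b .\tag{S6}
$$

Since $\ln(1/b)<(1-b)/\sqrt b$, the maximum is negative whenever $M^2\sqrt b\ge\mathcal D$, and in particular whenever $M^2\ge4\sqrt b$.

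*Proof that $r_->-\infty$.* For $u\ge m$ we have $M\ge m$, so $M^2\ge4\sqrt b$ for large $q$. Taking $u$ large gives $M\ge2$ for the remaining $q$. Lemma 7 applies with a large interval $\mathcal W$. This completes the proof of Theorem 2. ∎

*Proof of Theorem 1.* Put $\delta=1-m$. By (2), $\Theta<\Sigma_0$ outside the interval $I=[(1+\tau)(1-2\delta),\,1+\tau]$. We claim that, for $\gamma<\gamma_*$, there is a compact interval $\mathcal W$ containing $I$ in its interior such that

$$
S(q;u,u')<0\quad\text{for all }q>0,\ u'\in\mathcal W,\ \text{and all }u\ge1+\tau\text{ close to }1+\tau .\tag{S7}
$$

For $u\ge1+\tau$ we have $M\ge1+\tau v-2\delta(1-b)\ge b^{2\delta}+\tau v$.

Suppose first that $\tau<1/2$ and $\delta\le\frac{1-2\tau}{8(1+\tau)}$, which is the explicit range in the theorem. Using $v\le b$,

$$
M^2\sqrt b-\mathcal D\ \ge\ b^{\frac12+4\delta}-b-2\tau b\big(1-b^{\frac12+2\delta}\big)
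\ \ge\ b\ln\tfrac1b\,\big[\tfrac12-4\delta-\tau(1+4\delta)\big]\ \ge\ 0 .
$$

So (S7) holds for every $\mathcal W$.

For general $\tau<1$, take $\delta\le(1-\tau)/16$ and distinguish three ranges of $b$.

*When $b$ is small,* $M^2\ge4\sqrt b$.

*When $b=1-y$ is close to one,* write $\mathcal D=(1+\tau v)^2-y(1+\tau v^2)$. By Cauchy–Schwarz, $\mathcal D\le(1+\tau v)^2(1-\frac y{1+\tau})$. Therefore

$$
\frac{(1-b)M^2}{\mathcal D\ln(1/b)}\ge1+\frac{1-\tau-8\delta}{2(1+\tau)}\,y-O(y^2)>1 ,
$$

and (S6) is negative.

*When $b$ lies in the remaining compact range* and $0\le v\le b$, evaluate $S$ at $m=1$ and $u=u'=1+\tau$:

$$
2S=\ln\frac1b-\frac{(1+\tau)(1-b)}{b+\tau}-\frac{\tau(1-b)^2(1-v)}{(b+\tau)(b+bv+2\tau v)}
\le\ln\frac1b-\frac{1-b}{b}\cdot\frac{1+b+2\tau b}{1+b+2\tau}.
$$

The inequality holds because the middle expression is largest at $v=b$. The last fraction is at least $(1+3b)/(3+b)\ge\sqrt b$, so $S<0$. By compactness, $S<0$ persists when $(m,u,u')$ is within some $\epsilon_0(\tau)$ of this point. Take $\mathcal W=[1+\tau-\epsilon_0,\,1+\tau+\epsilon_0]$ and $\delta<\epsilon_0/4$. None of these choices involves $\Gamma$, and (S7) follows.

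Lemma 7 with $u\downarrow1+\tau$ now gives $r_-\ge\Sigma_0$, while Theorem 2 gives $r_+\le\Sigma_0$. By (R3), (S4) and (S5), stable equilibria of stiffness below $1+\tau-\epsilon$ have mean number at most $e^{-cN^2}$. With (1), this yields $\mathbb P(\mathcal N_0\ge1)\le e^{N\Sigma_0+o(N)}$. The matching lower bound follows from $r_-\ge\Sigma_0$.

Finally, suppose that $\mathcal N_0\ge1$ and that the set of equilibria has diameter above $2r$. Let $\mathcal U$ be a small neighbourhood of $1+\tau$. One of the following must occur:

- some equilibrium has stiffness outside $\mathcal W$;
- some stable equilibrium has stiffness outside $\mathcal U$;
- an equilibrium with stiffness in $\mathcal U$ is at distance at least $r$ from one with stiffness in $\mathcal W$.

The first two events have rates below $\Sigma_0$, by (1) and (R3). For the third, apply Cauchy–Schwarz in (S5) conditionally on $u(0)$, and use (S4) and Lemma 6. Its rate is at most $\sup_{\mathcal U}\Theta-c/2$, which is below $\Sigma_0$ when $\mathcal U$ is small. ∎

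### S2.3 Covariances with separated scales

*Proof of Theorem 3(a,b).* Let $U$ be a $C^1$ function on $[0,1]$ with $U(0)=m$ and $U(s)>(1+\tau)\sqrt s$. We show that

$$
\sup_\Gamma r_-\ge\phi(U(1))-\ln m-\frac1{2\tau}\int_0^1U'^2 .\tag{S8}
$$

Take $v(q)=n^{-1}\sum_{j=1}^ne^{-L^{2j}q}$. Then $F(z)=n^{-1/2}\sum_jL^{-j}F^j(L^jz)$, where the $F^j$ are independent forces with $v=e^{-q}$. Condition each $-n^{-1/2}\xi^j(0)$ to lie within $1/N$ of $U(j/n)-U((j-1)/n)$. This event has probability at least $\exp(-\frac N{2\tau}\int U'^2-o(N))$.

The matrix $J_k=-m+n^{-1/2}\sum_{j\le k}\nabla F^j(0)$ is then distributed as $\sqrt{k/n}\,J-U(k/n)+o(1)$. By (R2) and (S3), with probability tending to one, we have $s_{\min}(J_k)\ge c$ for all $0\le k\le n$, and

$$
|F^j(y)-F^j(0)|\le C\min(|y|,|y|^{1/2}),\qquad \|\nabla^2F^j(y)\|\le C\ \text{ for }|y|\le1 .
$$

The constants do not depend on $n$ or $L$.

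Given $z\ne0$, let $k$ be the number of indices $j$ with $L^j|z|\le L^{-1/2}$. Linearize the terms $j\le k$, and bound separately the term $j=k+1$ and the terms $j\ge k+2$. This gives

$$
|G(z)-J_kz|\le C\big(n^{-1/2}+n^{1/2}L^{-1/4}\big)|z| .
$$

For $n$ large and then $L$ large, $0$ is therefore the only zero of $G$. It is stable, with $|\det\nabla G(0)|\ge e^{N\phi(U(1))-o(N)}$. Now (S5) gives (S8).

Replacing $U$ by $U+\epsilon s$ extends (S8) to $U\ge(1+\tau)\sqrt s$.

For $\gamma\le\gamma_1$, the line $U=m+(1+\tau-m)s$ is admissible and gives $\Sigma_0(\gamma)$. Together with Theorem 2, this proves (a).

For $\gamma>\gamma_1$, let $U$ follow the tangent from $(0,m)$ to the curve $(1+\tau)\sqrt s$, which it meets at $s=\gamma_1/\gamma$, and then follow the curve. Then $\int U'^2=\frac{(1+\tau)^2}4(1+\ln\frac\gamma{\gamma_1})$ and $\phi(U(1))=\tau/2$. This proves (b). ∎

## S3. Approximate equilibria on a sphere

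We turn to Proposition 5. Fix $t$ and $|g|\le g_0$, and write $v=v(t)$, $b=b(t)$ and $\beta=b+\tau v$. All estimates are uniform in $g$.

### S3.1 Spread measures

For unit vectors $\omega,\omega'$ write $\rho=\omega\cdot\omega'$. Call a probability measure $\nu$ on the unit sphere *spread* if

$$
\iint e^{aN\rho^2}\,d\nu\,d\nu\le N^C ,
$$

with $a>0$ and $C$ independent of $N$. The normalized restriction of a spread measure to a set of mass at least $1/2$ is spread. By Jensen's inequality, $\iint\rho^2\,d\nu\,d\nu\le C\ln N/N$.

**Lemma 8.** *Let $Z$ be a centred Gaussian element and $\nu_0$ a probability measure on the sphere. Let $w(\omega)=w(\omega,Z)\ge0$ satisfy $\mathbb Ew(\omega)=1$ and*

$$
\mathbb E\iint e^{aN\rho^2}w(\omega)w(\omega')\,d\nu_0\,d\nu_0\le N^C .
$$

*Then w.o.p. $Z=Z^0+h$, where $\|h\|_{\rm CM}\le N^{0.51}$ and the set $\{\omega:w(\omega,Z^0)>0\}$ carries a spread measure.*

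*Proof.* By the Paley–Zygmund and Markov inequalities, with probability at least $N^{-C}/8$ we have $\int w\,d\nu_0\ge1/2$ while the double integral is at most $8N^{2C}$. On this event, $w\,\nu_0$ normalized is spread. Apply the Gaussian isoperimetric inequality to this event. ∎

### S3.2 The centred field

Put $z_\omega=\sqrt{t/2}\,\omega$, and define

$$
W(\omega)=\Big(\frac{F(z_\omega)-F_t(0)-\xi_t(0)z_\omega}{\sqrt{t/2}},\ \xi(z_\omega)-\xi_t(0)\Big),\qquad
W_*(\omega)=\big(g\beta\omega,\ -\tau(1-v)g\big).
$$

For $\tau=0$, omit the last coordinate. The subtraction removes the modes that are shared by all points of the sphere.

Let $\psi(\rho)=v(t(1-\rho))$ and $\chi(\rho)=\int_0^\rho\psi$, so that $\chi(1)=b$. Let $\ell=(p,\theta)$ and $\ell'=(p',\theta')$. Adding four instances of (S2) shows that, up to $O(1/N)$,

$$
\begin{aligned}
N\,\mathbb E[\ell\cdot W(\omega)\ \ell'\cdot W(\omega')]
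={}&\chi\,p\cdot p'+\tau v\,(p\cdot\omega')(p'\cdot\omega)\\
&+\tau(\psi-v)\big(\theta+p\cdot(\omega-\omega')\big)\big(\theta'+p'\cdot(\omega'-\omega)\big).
\end{aligned}\tag{S9}
$$

At $\omega'=\omega$ the variance is $b|p|^2+\tau v(p\cdot\omega)^2+\tau(1-v)\theta^2$.

**Lemma 9.** *W.o.p., the set $\{\omega:|W(\omega)-W_*(\omega)|\le N^{-1/5}\}$ carries a spread measure.*

*Proof.* **First moment.** Let $\varphi$ be the centred Gaussian density with covariance $(\ln N/N^2)I$. Put

$$
w=\varphi(W-W_*)\,\mathbf 1\{|W-W_*|\le N^{-1/4}\}.
$$

By the symmetry of $\varphi$, the mean of $w$ is at least $N^{-C}$ times the density of $W$ at $W_*$. Hence

$$
\mathbb Ew\ge N^{-C}(N/2\pi b)^{N/2}e^{-Ng^2(b+\tau)/2}.
$$

**Second moment.** The mean $\mathbb E\,w(\omega)w(\omega')$ is at most the density, at $(W_*(\omega),W_*(\omega'))$, of $(W(\omega),W(\omega'))$ plus independent noises of density $\varphi$. This vector has covariance $\mathcal C/N$, where

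$$
\mathcal C=\mathcal C_0+\tfrac{\ln N}N(I+o(1))
$$

and $\mathcal C_0$ is given by (S9). The matrix $\mathcal C_0$ consists of $N-2$ blocks with eigenvalues $b\pm\chi$ and one block of size at most six. The latter is positive semidefinite, being a limit of covariances.

We bound the Gaussian exponent at a point $y$ by $-\frac12y^T\mathcal C^{-1}y\le\frac12\lambda^T\mathcal C\lambda-\lambda\cdot y$. As test vector $\lambda=((p,\theta),(p',\theta))$ we take

$$
p,\,p'=\frac{P(\omega+\omega')}{2(1+\rho)}\pm\frac{D(\omega-\omega')}{2(1-\rho)},
$$

with real parameters $P,D,\theta$. Put $b_\pm=(b\pm\chi)/(1\pm\rho)$ and $\Psi=\ln(b_+b_-/b^2)$. When $\lambda$ is bounded, we obtain

$$
\frac{\mathbb E\,w(\omega)w(\omega')}{(\mathbb Ew)^2}\le N^C(1-\rho^2)^{-\frac{N-2}2}\exp\Big(-\frac{N-2}2\Psi+N\mathcal E\Big),\tag{S10}
$$

where

$$
\begin{aligned}
\mathcal E={}&\tfrac{P^2}2(b_+-b)+\tfrac{D^2}2(b_--b)+\tfrac\beta2\big[(P-g)^2+(D-g)^2\big]\\
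&+\tau(\psi-v)(D+\theta)^2+\tau(1-v)(\theta+g)^2 .
\end{aligned}
$$

Let $b_0=\chi/\rho=\int_0^1\psi(s\rho)\,ds$. This function of $\rho$ is positive, increasing and convex, with $b_0(1)=b$ and $b_0'(1)=1-b$. We have

$$
\Psi\ge1-e^{-\Psi}=\frac{\rho^2(b^2-b_0^2)}{b^2-\chi^2}=\frac{\rho^2(b^2-b_0^2)}{(1-\rho^2)b_+b_-}.\tag{S11}
$$

Fix a small $\rho_0>0$. For $\rho\le1-\rho_0$, (S11) gives $\Psi\ge c\rho^2$. In this range we take $D=g$ and $\theta=-g$, and show that $2\mathcal E\le g^2\Psi$.

*Case $0\le\rho\le1-\rho_0$.* Take $P=g$, so that $2\mathcal E=2g^2\rho^2(b-b_0)/(1-\rho^2)$. By (S11) it suffices to show that $2b_+b_-\le b+b_0$. We have $b_+\le b$. Since $b_-$ is the average of the convex function $\psi$ over $[\rho,1]$, also $2b_-\le1+\psi(\rho)$. Log-convexity of $v$ gives $\psi(s\rho)\ge\psi(s)\psi(\rho)$, and so $b_0\ge b\,\psi(\rho)$. The claim follows.

*Case $\rho<0$.* Now $b_-\le b\le b_+$. Take $P=g\beta/(\beta+b_+-b)$. This is $O(1+\rho)$, so $\lambda$ is bounded. Using $\beta\le2b$ and $\ln y\ge2(y-1)/(y+1)$ for $y\ge1$,

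$$
\frac{2\mathcal E}{g^2}=\frac{\beta(b_+-b)}{\beta+b_+-b}-(b-b_-)
\le b\ln\frac{b_+}b-(b-b_-)\le b\Psi+\frac{(b-b_-)^2}{2b_-}.
$$

Here $b-b_-=|\rho|(b-b_0)/(1+|\rho|)$ and $b_-\ge b/(1+|\rho|)$. So the last term is at most $\rho^2(b-b_0)^2/2b$, which by (S11) is at most $(b-b_0)\Psi/2$. Convexity of $b_0$ gives $b-b_0\le2(1-b)$, and the claim follows.

*Case $\rho>1-\rho_0$.* Here $\lambda$ is unbounded and we keep the noise, which replaces $b_-$ by $y=b_-+\frac{\ln N}{N(1-\rho)}$. Take

$$
P=g,\qquad D=g\,\frac{b+\tau}{y+\tau},\qquad\theta=-\frac{D+g}2 .
$$

Since $D^2y$ is bounded, (S10) holds with this replacement, up to a factor $e^{o(N)}$. Moreover

$$
2\mathcal E\le g^2\frac{(y-b)(b+\tau)}{y+\tau}\le g^2\,\frac{2(y-b)}{y+b}\le g^2\ln\frac yb,
\qquad \Psi=\ln\frac yb+O(\rho_0).
$$

Since $y\ge1-O(\rho_0)$ and $b<1$, the exponent in (S10) is at most $-cN$ when $\rho_0$ is small.

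In all three cases the ratio (S10) is at most $N^C(1-\rho^2)^{-(N-2)/2}e^{-cN\rho^2}$. Under the uniform measure, $\rho$ has density at most $\sqrt N(1-\rho^2)^{(N-3)/2}$. So Lemma 8 applies to $w/\mathbb Ew$. W.o.p., $W=W^0+h$, where $|W^0-W_*|\le N^{-1/4}$ on a set carrying a spread measure $\nu$.

**Removing the shift.** We bound the covariance operator of $W$ on $L^2(\nu)$. The first and third terms of (S9) are at most $C|\rho||\ell||\ell'|$. For the second, and for any vector field $p(\omega)$,

$$
\Big|\iint(p(\omega)\cdot\omega')(p(\omega')\cdot\omega)\Big|\le\iint(p(\omega)\cdot\omega')^2
\le\Big\|\int\omega\omega^Td\nu\Big\|_{F}\int|p|^2d\nu ,
$$

and this Frobenius norm equals $(\iint\rho^2)^{1/2}$. The operator therefore has norm at most $CN^{-1}(\ln N/N)^{1/2}$.

It follows that $\int|h|^2d\nu\le N^{-0.47}$. Restrict $\nu$ to the set where $|h|\le N^{-1/5}/2$, which has mass at least $1/2$. ∎

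## S4. From approximate to exact equilibria

Let

$$
\Phi(z)=F(z)-F_t(0)-\xi_t(0)z-g\beta z,
$$

considered on the ball $|z|\le\sqrt t+1$. We set aside a small part of the randomness of $\Phi$, which acts almost independently near different points $z_\omega$. We then use it to turn approximate zeros into zeros. The scales are

$$
\Lambda=N^{1/100},\qquad\epsilon=N^{-1/10},\qquad\eta=N^{-1/30},\qquad\delta=C\epsilon/\eta .
$$

Let $B_\omega$ be the ball of radius $\delta$ around $z_\omega$.

### S4.1 Splitting the disorder

Fix the integer $n=10^5$. Expand

$$
e^{-s|z-z'|^2}=e^{-s|z|^2-s|z'|^2}\sum_j\frac{(2s\,z\cdot z')^j}{j!}.
$$

This splits $A$ and $A_t$ into independent parts, and only the part $j=1$ contributes to $F_t(0)$. By Cauchy–Schwarz, the kernel of the parts $j=3n,3n+1,3n+2$ of $A$ dominates

$$
\kappa(|z|^2)\,\kappa(|z'|^2)\,(z\cdot z')^{3n}(1+z\cdot z')^2 .
$$

Here $\kappa(r)=c\int_{[s_1,s_2]}e^{-sr}d\sigma(s)$, with $[s_1,s_2]\subset(0,\infty)$ an interval of positive mass.

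Since $\tau<1$, we may therefore write $\Phi=\Phi^\perp+H_T$, after adjusting $c$, where

$$
(H_T)_i=\frac1N\sum_j\partial_j\Big[\kappa(|z|^2)\big\langle T_{ij},\,z^{\otimes3n}\otimes(1,z)^{\otimes2}\big\rangle\Big].
$$

The tensors $T_{ij}=-T_{ji}$, $i<j$, are standard Gaussian and independent of $\Phi^\perp$.

Write $T=\sqrt{1-\epsilon^2}\,T'+\epsilon T''$ with independent copies $T',T''$. Then

$$
\Phi=\Phi^0+\epsilon H_{T''},\qquad\Phi^0=\Phi^\perp+\sqrt{1-\epsilon^2}\,H_{T'} .
$$

**Lemma 10.** *W.o.p., $\|\Phi^0\|_{C^2}\le C\Lambda$, and there is a spread measure $\nu$ such that for $\nu$-almost every $\omega$:*

- *$|\Phi^0(z_\omega)|\le N^{-1/6}$ and $-N^{-1}\operatorname{div}\Phi^0(z_\omega)=g(b+\tau)+o(1)$;*
- *$\nabla\Phi^0(z_\omega)$ has at most $CN\eta^{2/3}$ singular values not exceeding $\eta$.*

*Proof.* The field $\Phi^\perp+H_{T'}$ has the law of $\Phi$. By (S3), it is w.o.p. within $\epsilon^2\Lambda\ll N^{-1/6}$ of $\Phi^0$ in $C^2$. The first assertions thus follow from (S3) and Lemma 9.

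For the last one, let $Y=B+\mathcal G$, where $B$ is deterministic and $\mathcal G$ has independent centred Gaussian entries of variance $c/N$. Put $R=(Y^TY+\eta^2)^{-1}$. Differentiation gives

$$
\sum_{ij}\partial_{Y_{ij}}(YR)_{ij}=\eta^2(\operatorname{Tr}R)^2-\|YR\|_F^2,\qquad\|YR\|_F^2\le\operatorname{Tr}R .
$$

Let $y=N^{-1}\mathbb E\operatorname{Tr}R\le N$. Integrating $\mathbb E\langle\mathcal G,YR\rangle$ by parts and using Cauchy–Schwarz, we get $c(N\eta^2y^2-y)\le N\sqrt{cy}$. Hence $\eta^2y\le C\eta^{2/3}$.

The quantity $\eta^2\operatorname{Tr}R$ is a $C/\eta$-Lipschitz function of standard Gaussians. It is therefore at most $CN\eta^{2/3}$ outside probability $e^{-cN^2\eta^{10/3}}$. So $Y$ has at most $CN\eta^{2/3}$ singular values below $2\eta$.

Up to a scalar shift, $\nabla\Phi(z)$ is an independent sum of the form $B+\mathcal G$. A union bound over fine nets of points $z$ and of shifts, together with (S3), concludes the proof. ∎

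From now on we condition on a realization of $\Phi^0$ with these properties, and write $H=H_{T''}$.

### S4.2 One approximate zero

**Lemma 11.** *For each $\omega$ as in Lemma 10, with probability at least $2e^{-N^{0.98}}$, the field $\Phi$ has a zero in $B_\omega$ at which $s_{\min}(\nabla\Phi)>5N^{-10}$.*

*Proof.* Call such a zero *good*. On $B_\omega$ we have $N\operatorname{Cov}H(z)=a_0(I+O(\delta))$ for a constant $a_0>0$.

Let $J_0=\nabla\Phi^0(z_\omega)$, with singular values $s_i$. Let $E$ be the span of its right singular vectors with $s_i\le\eta$, and let $k=\dim E\le CN^{44/45}$. Consider the convex set

$$
\mathcal U=\{z_\omega+y_1+y_2:\ y_1\perp E,\ |J_0y_1|<2\sqrt{a_0}\,\epsilon,\ \ y_2\in E,\ |y_2|<N^{-20}\}.
$$

It lies in $B_\omega$ if the constant in $\delta$ is large enough. Let $\Omega=\{\|H\|_{C^2}<\Lambda\}$.

**There is at most one good zero in $\mathcal U$ on $\Omega$.** On $\Omega$ we have $\|\nabla\Phi-J_0\|\le C\Lambda\delta\le\eta/2$ in $\mathcal U$. If two zeros differ by $y_1+y_2$, then $\eta|y_1|\le\frac\eta2(|y_1|+|y_2|)$. They are therefore within $4N^{-20}$ of each other. If one of them is good, Taylor's formula shows that they coincide.

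The Kac–Rice formula with weights [17, Theorem 6.4] thus bounds the desired probability from below by

$$
\int_{\mathcal U}p_{\Phi(z)}(0)\ \mathbb E\big[|\det\nabla\Phi(z)|\,\mathbf 1_{\rm good}\mathbf 1_\Omega\,\big|\,\Phi(z)=0\big]\,dz .\tag{S12}
$$

**Given $\Phi(z)=0$, both indicators equal one with probability at least $1/2$.** On $\mathcal U$ we have $|\Phi^0(z)-J_0y_1|\le N^{-1/6}+C\Lambda\delta^2$. So the conditioning fixes $H(z)$ at a bounded value, and $\Omega$ has conditional probability tending to one by (S3).

Given a matrix $B$ with zero diagonal, consider the potentials

$$
A_{ij}(z')=\frac N2\,\frac{\kappa(|z'|^2)(z\cdot z')^{3n}}{\kappa(|z|^2)|z|^{6n}}\Big[B_{ij}(z'_j-z_j)^2-B_{ji}(z'_i-z_i)^2\Big].
$$

They correspond to a tensor $T$ with $|T|\le CN\|B\|_F$, $H_T(z)=0$ and $\nabla H_T(z)=B$. Hence, under the conditioning, $\nabla\Phi(z)$ contains an independent summand whose off-diagonal entries are independent Gaussians of standard deviation $N^{-2}$.

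With probability tending to one, all columns of $\nabla\Phi(z)$ have norm at most $N/2$, and its entries $(i,i+1)$, read cyclically, are at least $N^{-4}$ in modulus. A unit vector orthogonal to all columns except the $i$-th then has norm at least $N^{-5}$ outside its $i$-th coordinate. The $i$-th column is therefore within $N^{-9}$ of the span of the others with probability at most $N^{-2}$. A union bound over $i$ gives $s_{\min}\ge N^{-19/2}$ with probability tending to one.

**Evaluation of (S12).** When both indicators equal one,

$$
|\det\nabla\Phi(z)|\ge N^{-10k}e^{-CN\Lambda\delta/\eta}\prod_{s_i>\eta}s_i .
$$

The density satisfies

$$
p_{\Phi(z)}(0)\ge\Big(\frac N{2\pi a_0\epsilon^2}\Big)^{N/2}
\exp\Big(-\frac{N|J_0y_1|^2}{2a_0\epsilon^2}-CN\Big[\frac{\Lambda\delta}\eta+\frac{N^{-1/6}}\epsilon\Big]\Big).
$$

The Gaussian integral over $y_1$ cancels the product of the $s_i$. The range of $y_2$ has volume at least $N^{-21k}$. So (S12) is at least $\exp(-CN^{44/45}\ln N)$, and $44/45<0.98$. ∎

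### S4.3 Many approximate zeros

Decompose each of the first $3n$ tensor factors along $\omega$ and $\omega^\perp$. Let $\Pi_\omega$ be the orthogonal projection on the components with at least $2n$ of these factors along $\omega$. It has two properties.

- Any two sets of at least $2n$ of these factors share at least $n$. Hence $\|\Pi_\omega\Pi_{\omega'}\|\le C|\rho|^n$, which is at most $N^{-200}$ when $|\rho|\le\alpha:=N^{-1/200}$.
- On $B_\omega$, each component removed by $\Pi_\omega$ contains more than $n$ factors of size at most $\delta$. Hence $\|H_{(1-\Pi_\omega)h}\|_{C^1(B_\omega)}\le N^{-45}|h|$. By (S3), also $\|H_{(1-\Pi_\omega)T''}\|_{C^1(B_\omega)}\le N^{-30}$ outside probability $e^{-N^2}$.

Let $E_\omega$ be the event that $\Phi^0+\epsilon H_{\Pi_\omega T''}$ has, at some point of $B_\omega$, norm at most $N^{-30}$ and a Jacobian with $s_{\min}\ge4N^{-10}$. Let $E'_\omega$ be its intersection with the last event in the list above. By Lemma 11,

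$$
\mathbb P(E'_\omega)\ge e^{-N^{0.98}},\qquad\mathbb P(E_\omega)\le2\,\mathbb P(E'_\omega).
$$

Put $w(\omega)=\mathbf 1_{E'_\omega}/\mathbb P(E'_\omega)$. The event $E_\omega$ depends only on $\Pi_\omega T''$. Gaussian hypercontractivity [18] therefore gives

$$
\mathbb P(E_\omega\cap E_{\omega'})\le\big(\mathbb P(E_\omega)\mathbb P(E_{\omega'})\big)^{1/(1+\|\Pi_\omega\Pi_{\omega'}\|)} .
$$

So $\mathbb E\,w(\omega)w(\omega')\le5$ for $|\rho|\le\alpha$. For $|\rho|>\alpha$, this mean is at most $e^{N^{0.98}}\le e^{aN\rho^2/2}$, where $a$ is the constant of the spread measure $\nu$.

Lemma 8 thus applies with $\nu_0=\nu$ and with $a/2$ in place of $a$. W.o.p., $T''=T^0+h$ with $|h|\le N$, and $T^0\in E'_\omega$ for all $\omega$ in a set carrying a spread measure $\nu'$. Moreover

$$
\Big\|\int\Pi_\omega\,d\nu'\Big\|^2\le\iint\|\Pi_\omega\Pi_{\omega'}\|\,d\nu'd\nu'\le2N^{-200}.
$$

Hence $|\Pi_\omega h|\le N^{-40}$ on a set of $\nu'$-mass at least $1/2$. For such $\omega$, we have $\|H_h\|_{C^1(B_\omega)}\le N^{-39}$.

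We have proved that w.o.p. there is a spread measure, almost every point $\omega$ of which has a point $z\in B_\omega$ with

$$
|\Phi(z)|\le3N^{-30},\qquad s_{\min}(\nabla\Phi(z))\ge3N^{-10},\qquad
-N^{-1}\operatorname{div}\Phi(z)=g(b+\tau)+o(1).\tag{S13}
$$

The last relation follows from Lemma 10 and (S3), because $\Lambda\delta\to0$.

### S4.4 Proof of Proposition 5

By stationarity, (S13) also holds when the origin is moved to any point $x_0$. It therefore holds w.o.p. simultaneously on an $N^{-40}$-net of pairs $(x_0,g)$ with $|x_0|\le\sqrt N$ and $|g|\le g_0$. By Section S1.3 and (S3), we may also assume that all zeros of $f_t$ lie in this ball, and that $F$ and $F_t$ have $C^2$ norm at most $\Lambda$ on a ball twice as large.

Given a zero of $f_t$ as in the proposition, take the nearest point $(x_0,g)$ of the net. Then

$$
f(x_0+z)-\Phi(z)=f_t(x_0)+\big(g\beta-u_t(x_0)\big)z ,
$$

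which is $O(\Lambda N^{-40})$ in $C^1$. By the Newton–Kantorovich theorem, each point $z$ in (S13) gives a zero of $f$ within $N^{-19}$ of $x_0+z$. Its stiffness is $g(b+\tau)+o(1)$.

Suppose that $\mathcal M$ distinct zeros arise in this way. Partition the directions $\omega$ according to the nearest of these zeros. Two directions in the same class have $\rho\ge1/2$, and the squared masses of the classes sum to at least $1/\mathcal M$. Since the measure is spread, with some constant $a'>0$, we get $e^{a'N/4}/\mathcal M\le N^C$. This proves the proposition with $a=a'/5$. ∎
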